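\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\w{\mathbf{w}}
\def\one{\mathbf{1}}
\newcommand{\kf}{k^r_{\mathrm{fw}}}
\newcommand{\kb}{k^r_{\mathrm{bw}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Triply exponential time to equilibrium]{Detailed balanced reaction games can take triply exponential time to reach equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study how long gradient play can take to reach equilibrium in the generalized potential games defined by detailed balanced reaction networks. In these games, gradient play is the mass action system. For every large $n$ we construct a reversible bimolecular network with at most $n$ species and $n$ reactions, all with rate constants one, whose solution starting from $(\delta,\ldots,\delta)$, $\delta\le 2^{-n}$, converges to $(1,\ldots,1)$ but stays below $\sqrt\delta$ until time $\delta^{-2^{2^{cn}}}$. Here $c>0$ is an absolute constant. We also prove an explicit exponential rate of convergence for every detailed balanced network, with or without boundary equilibria. For bimolecular networks with rate constants and initial concentrations in $[1/K,K]$, where $K\ge 2^n$, the two results show that the worst-case time to equilibrium is $K^{2^{2^{\Theta(n)}}}$.
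\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Potential games, which go back to Monderer and Shapley \cite{MS96}, are games in which one function records the incentives of all players. In the differentiable case, the simultaneous gradient $\xi$ of the losses is the gradient of this function up to constant weights. Gradient play $\dot\w=-\xi(\w)$ is then a gradient flow, and its speed can be read off from the potential. Following the theory of generalized gradient flows \cite{Mie11}, Duong, Dang-Ha, Tang and Tran \cite{DDTT19} replaced the constant weights by a dissipation potential and called the resulting games \emph{generalized potential games}. Their main example comes from chemistry. The players are the species of a detailed balanced reaction network, the potential is the relative entropy, and gradient play is the mass action system. They computed a rate of convergence for a single reversible reaction and pointed out that no explicit rate was known for general networks. Their simulations also suggested that gradient play behaves much like projected steepest descent on the potential.

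\medskip
The qualitative theory of these systems has since been completed. Horn and Jackson \cite{HJ72} showed that each compatibility class contains exactly one positive equilibrium. That it attracts the whole class is the detailed balanced case of the Global Attractor Conjecture. This was proved for one linkage class by Anderson \cite{And11}, and a general proof was proposed by Craciun \cite{Cra15}. It also follows from the recent persistence theorem of \cite{OAI26}, as worked out by Lv, Ni, Wang and He \cite{LNWH26}. The argument presented there selects a barrier function by compactness and does not estimate its constants.

Much less is known about speed. Exponential convergence in the absence of boundary equilibria was proved in \cite{DFT17}, with a rate that is not explicit. Explicit rates are available for particular networks \cite{FT17,DDTT19}, and Sugie, Loutchko and Kobayashi \cite{SLK26} give general bounds in terms of quantities evaluated along the trajectory. In the other direction, long plateaus were observed numerically in catalytic networks \cite{AK09}, and slow mixing caused by the boundary was proved for some stochastic networks \cite{FKY24}.

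\medskip
Our goal is to find out how slow detailed balanced dynamics can be. Consider bimolecular networks with $n$ species whose rate constants and initial concentrations lie in $[1/K,K]$. The familiar source of small numbers is the chain $Y_{j+1}\rightleftharpoons 2Y_j$, which squares a concentration at each step. It suggests a worst-case time $K^{\gamma}$ with $\gamma$ exponential in $n$. We show that, for large $n$ and $K\ge2^n$, the correct exponent $\gamma$ is \emph{doubly} exponential in $n$. Taking $K=2^n$ gives systems that are described by polynomially many bits, decrease a strictly convex potential, and need a triply exponential time to come near their equilibrium.

The slow networks contain a chemical machine. Driven only by the free energy of the initial state, it first assembles itself, then runs a hierarchy of clocks, and uses them to pump one species down to a triply exponentially small concentration. Every reaction that is not already close to balance needs this species as a catalyst. The pump imitates a squaring chain of length $2^L$ with about $L$ reusable registers. Reuse of this kind is familiar from space-bounded computation \cite{Sav70,Ben89} and from the doubly exponential bounds of Mayr and Meyer \cite{MM82} for reversible rewriting of molecule counts. Those constructions have discrete states, in which a reaction can be disabled exactly. In a mass action system every reaction runs in both directions at all times, and there is no external control. Our main task is to make the machine work in spite of this.

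\medskip
In summary, this paper contributes the following:
\begin{enumerate}
\item for all large $n$, a bimolecular network with unit rate constants that needs time $\delta^{-2^{2^{cn}}}$ to equilibrate from the constant state $\delta\le 2^{-n}$ (Theorem \ref{thm:lower}, the main result);
\item an explicit rate of convergence for every detailed balanced network (Theorem \ref{thm:upper}), which answers the question raised in \cite{DDTT19} and shows that (1) is optimal up to the value of $c$;
\item a separation between gradient play and steepest descent on the potential, which in the games of (1) converges at rate one (Remark \ref{rem:compare}).
\end{enumerate}

\textbf{Plan of the paper.} Section \ref{sec:games} recalls reaction games and states the results. The pump is built and analysed in Section \ref{sec:pump}. In Section \ref{sec:network} we embed it in a bimolecular network that starts from a constant state, and prove the lower bound. Section \ref{sec:outlook} lists open questions. The upper bound is proved in Appendix \ref{app:upper}, which is independent of Sections \ref{sec:pump} and \ref{sec:network}.

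\section{Reaction games and their time to equilibrium}\label{sec:games}

In this section, we fix the notation and state the two bounds.

\subsection{Games from reaction networks}

Consider $n$ species with concentrations $\w=(w_1,\ldots,w_n)$ and $R$ reversible reactions $\alpha^r\rightleftharpoons\beta^r$, where $\alpha^r,\beta^r\in\mathbb N_0^n$, with rate constants $\kf,\kb>0$. The network has \emph{molecularity at most $m$} if $|\alpha^r|_1,|\beta^r|_1\le m$ for all $r$. It is \emph{bimolecular} if this holds with $m=2$. We write $\w^\alpha=\prod_iw_i^{\alpha_i}$ and $v^r=\alpha^r-\beta^r$.

In the game of \cite[Section 3.2]{DDTT19}, player $i$ controls $w_i$ and has the loss
\[
\ell_i(\w)=\sum_{r=1}^R v_i^r\,w_i\Big(\frac{\kf\w^{\alpha^r}}{\alpha_i^r+1}-\frac{\kb\w^{\beta^r}}{\beta_i^r+1}\Big).
\]
With $\xi=(\partial_1\ell_1,\ldots,\partial_n\ell_n)$, gradient play is the mass action system
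\begin{equation}\label{eq:MA}
\dot\w=-\xi(\w)=-\sum_{r=1}^R\big(\kf\w^{\alpha^r}-\kb\w^{\beta^r}\big)v^r .
\end{equation}
A solution with positive initial state remains in its \emph{compatibility class}, the set of positive points of $\w(0)+\operatorname{span}\{v^r\}$. The network is \emph{detailed balanced} if all the brackets in \eqref{eq:MA} vanish at some positive state.

\begin{proposition}[\cite{HJ72,Fei19}]\label{pro:HJ}
In a detailed balanced network, each compatibility class contains exactly one equilibrium $\w_\infty$, and all the brackets in \eqref{eq:MA} vanish there.
\end{proposition}

By \cite{DDTT19}, the game of a detailed balanced network is a generalized potential game. Its potential is the relative entropy
\[
\E(\w)=\sum_{i=1}^n\Big(w_i\log\frac{w_i}{w_{i\infty}}-w_i+w_{i\infty}\Big).
\]
If all rate constants equal one, the network is detailed balanced at $\one=(1,\ldots,1)$.

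\subsection{The time to equilibrium}

The following is our main result.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that for every sufficiently large $n$ there is a bimolecular network with at most $n$ species and at most $n$ reversible reactions, with all rate constants equal to one, that has the following properties. Its only positive equilibrium is $\one$. For every $0<\delta\le2^{-n}$, the solution of \eqref{eq:MA} with $\w(0)=\delta\one$ converges to $\one$ and satisfies
\[
\max_i w_i(t)\le\sqrt\delta\quad\text{for all }\ 0\le t\le\delta^{-2^{2^{cn}}},
\qquad\text{and}\qquad
\inf_{t\ge0}\min_iw_i(t)\le\delta^{2^{2^{cn}}}.
\]
\end{theorem}

The next theorem shows that nothing substantially worse can happen.

\begin{theorem}\label{thm:upper}
Consider a detailed balanced network with $n$ species and molecularity at most $m$. Suppose that the rate constants and the initial concentrations lie in $[1/K,K]$, where $K\ge2$. Put
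\[
\Gamma=(8m)^{2^n},\qquad B=(3n\Gamma K^2)^{\Gamma}.
\]
Then for all $t\ge0$ we have $\w(t)\in[1/B,B]^n$ and
\[
|\w(t)-\w_\infty|^2\le nB^4e^{-\lambda t},\qquad\lambda=B^{-m-2}.
\]
\end{theorem}

\begin{definition}
The time to equilibrium of a solution is the least $t_0\ge 0$ such that $|\w(t)-\w_\infty|\le\frac12$ for all $t\ge t_0$. We denote by $T(n,K)$ its supremum over all detailed balanced bimolecular networks with at most $n$ species, with rate constants and initial concentrations in $[1/K,K]$.
\end{definition}

\begin{corollary}\label{cor:sharp}
For all sufficiently large $n$ and all $K\ge2^n$,
\[
K^{2^{2^{cn}}}\le T(n,K)\le K^{2^{2^{n+3}}}.
\]
\end{corollary}

\begin{proof}
For the lower bound take $\delta=1/K$ in Theorem \ref{thm:lower}. For $m=2$ we have $\Gamma=2^{2^{n+2}}$, and Theorem \ref{thm:upper} gives $T(n,K)\le B^4\log(4nB^4)\le B^5\le K^{\Gamma^2}$.
\end{proof}

\begin{remark}\label{rem:compare}
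The delay in Theorem \ref{thm:lower} is visible neither in the potential nor in the linearization.
\begin{enumerate}[(i)]
\item The networks have no conservation laws, so the projected steepest descent flow of $\E$ is $\dot w_i=-\log w_i$. Since $-\log w\ge1-w$, its solution from $\delta\one$ satisfies $0\le1-w_i(t)\le e^{-t}$. Thus the similarity between the two dynamics observed in \cite{DDTT19} does not extend to general networks.
\item The Jacobian of \eqref{eq:MA} at $\one$ is $-\sum_rv^r(v^r)^T$. By \eqref{eq:gram} below, its spectral gap is at least $(16n)^{-n}$.
\end{enumerate}
\end{remark}

\section{A chemical pump}\label{sec:pump}

In this section, we construct a system with a number of species proportional to $L$ that drives a concentration from $\eta^{16}$ down to $\eta^{N/4}$. Here and in Section \ref{sec:network}, the integer $L$ is larger than an absolute constant, and
\[
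N=2^{2^L},\qquad \kappa=\log(1/\eta)\ge4^L .
\]
The letter $C$ denotes absolute constants, and
\[
f=O(g)\quad\text{means}\quad|f|\le(N\kappa)^Cg .
\]
Since $\log N\le\sqrt\kappa$, each hidden factor is smaller than $\eta^{-1/2}$ once $L$ is large. We write $\pm\varepsilon$ for a quantity of absolute value at most $\varepsilon$.

\subsection{Construction}

We first allow rates with negative exponents. They will be removed in Section \ref{sec:network}.

\begin{definition}
A formal reaction is a pair $(F^+,F^-)$ of Laurent monomials, with coefficient one, in the concentrations $x=(x_S)$ and the parameter $\eta$. Its reaction vector $v$ is defined by $F^-/F^+=\eta^jx^v$, and it contributes $(F^+-F^-)v$ to $x'=dx/d\tau$. We call $F^+$ and $F^-$ its rates.
\end{definition}

The idea is as follows. If $Y_0$ is held at concentration $\eta$, the chain $Y_{j+1}\rightleftharpoons2Y_j$, $0\le j<2^L$, pulls its top species down to $\eta^N$. We open one reaction of this chain at a time, and store only the species met in a binary search for that reaction. Each register therefore stands for many different $Y_j$. Reassigning a register spoils the stoichiometry, but only by the amount that it contains, so we make the frequently reassigned registers very small. All sizes are powers of the concentration that is being pumped, so the hierarchy survives while this concentration falls.

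\medskip
\textbf{Species.} The pumped species is $Z$, with concentration $z$. Every other species $S$ has an order $d(S)$ and a normalized concentration $x_S/z^{d(S)}$:
\[
\begin{array}{l|c|c}
\text{species}&\text{order}&\text{normalized concentration}\\ \hline
\text{registers }X_k,\ 0\le k\le L&3k+3&u_k\\
\text{clock species }G_k^0,G_k^1,H_k,\ 1\le k\le L&3k+5&g_k^0,\ g_k^1,\ h_k\\
\text{one intermediate }E_e\text{ for each link }e&4L+6&y_e
\end{array}
\]
We abbreviate $x_{X_k}$ to $x_k$ and $x_{E_e}$ to $x_e$. There is also a \emph{sink} $*$, which is not a species, and we put $u_*=\eta$. The $2L$ \emph{links} $e$ and their \emph{gates} $g_e$ are
\[
\begin{array}{lll}
e=(k\to L),&0\le k<L,&g_e=g_k^0\prod_{i>k}g_i^1\quad(\text{with }g_0^0:=1),\\[2pt]
e=(L\to k),&1\le k<L,&g_e=g_k^1\prod_{i>k}g_i^0,\\[2pt]
e=(L\to *),&&g_e=\prod_{i\ge1}g_i^0 .
\end{array}
\]

\textbf{Clocks.} For each clock, dropping the index $k$, put
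\[
\mathsf c=g^1-g^0,\qquad \mathsf s=h-2,\qquad\Phi=1+\eta-g^0-g^1,
\]
\[
\Psi=\mathsf c(1-\mathsf c^2-\mathsf s^2)-\mathsf s(\eta^2+\mathsf s^2),\qquad
\Upsilon=\mathsf s(1-\mathsf c^2-\mathsf s^2)+\mathsf c(\eta^2+\mathsf s^2).
\]
Define $V_{g^0}=\Phi-\Psi$, $V_{g^1}=\Phi+\Psi$ and $V_h=2\Upsilon$. These are fixed polynomials in $g^0,g^1,h,\eta$ with integer coefficients. Write each of them as a sum of terms $+\mathsf m$ and $-\mathsf m$, where the $\mathsf m$ are monomials with coefficient one and repetitions are allowed. We also use polar coordinates $(\mathsf c,\mathsf s)=\rho(\cos\theta,\sin\theta)$.

\medskip
\textbf{Reactions.} The \emph{pump} consists of the following formal reactions, at most $CL$ in number.
\begin{enumerate}
\item[(P1)] For each link $e=(i\to j)$, the reactions $(g_eu_i/y_e,\ g_e)$ and $(g_e,\ g_eu_j^2/y_e)$. They convert $X_i$ into $E_e$, and $E_e$ into $2X_j$.
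\item[(P2)] For each register, the \emph{feed} $(\eta z/u_k,\ \eta)$.
\item[(P3)] For each clock variable $s\in\{g_k^0,g_k^1,h_k\}$, the reaction $(\mathsf m,\ \eta^5\mathsf m s)$ for each term $+\mathsf m$ of $V_s$, and the reaction $(\mathsf m,\ \eta^5\mathsf m/s)$ for each term $-\mathsf m$.
\end{enumerate}
The rates in (P1) and (P3) depend only on $\eta$ and the normalized concentrations. Hence these reactions conserve
\[
\bar z=z+\sum_{S\ne Z}d(S)x_S .
\]
A feed produces one unit of $X_k$ and lowers $\bar z$ by one unit.

The \emph{starting state} $x^\circ$ is given by
\begin{equation}\label{eq:start}
z=\eta^{16},\qquad u_k=\eta,\qquad y_e=\frac{\eta+\eta^2}2,\qquad g_k^0=g_k^1=\frac{1+\eta}2,\qquad h_k=1 .
\end{equation}

\begin{definition}
An approximate solution of the pump is a positive $C^1$ curve that satisfies the equations given by (P1)--(P3) after each rate is multiplied by a factor $1\pm\eta^5$ and a term $\pm\eta^{2L}$ is added to each equation. These errors may depend on time.
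\end{definition}

\subsection{Analysis of the pump}

\begin{proposition}\label{pro:pump}
Let $x$ be an approximate solution on $[0,T]$ such that $x_S(0)=x_S^\circ(1+O(\eta^5))$ for all $S$, and $z\ge\eta^{N/4}$ on $[0,T]$. Then $T=O(\eta^{16})$. Moreover, on $[0,T]$ all rates are $O(1)$, and $x_S\le z\le2\eta^{16}$ for all $S$.
\end{proposition}

\begin{proof}
For $e=(i\to j)$ put $\nu_e=(u_i+u_j^2)/y_e$. The inequalities
\begin{equation}\label{eq:region}
z\le2\eta^{16},\qquad\frac{\eta z}N\le u_k\le1,\qquad|\nu_e-2|\le\eta^3,\qquad|\Phi_k|\le\eta^3,\qquad|\rho_k-1|\le\eta^3
\end{equation}
hold strictly at time $0$. We work on the largest interval $[0,T']\subset[0,T]$ on which they hold.

\medskip
\noindent\textbf{Step 1.} \emph{Only the first inequality in \eqref{eq:region} can become an equality.}

Under \eqref{eq:region} we have $\eta/3\le g_k^0,g_k^1\le1+\eta$, and so $(\eta/3)^L\le g_e\le2$. Also $y_e\le2$, all rates are $O(1)$, and $x_S=O(z^3)$ for $S\ne Z$. Therefore $z'=O(1)$, and
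\[
z^{d(S)}\big(x_S/z^{d(S)}\big)'=x_S'+O(z^2)\qquad(S\neq Z).
\]

For a variable $s$ of the $k$-th clock this gives $z^{3k+5}s'=V_s+O(\eta^4)$. It follows that
\[
z^{3k+5}\Phi_k'=-2\Phi_k+O(\eta^4),\qquad z^{3k+5}\rho_k'=2\rho_k(1-\rho_k^2)+O(\eta^4),
\]
so the last two inequalities in \eqref{eq:region} remain strict. It also follows that
\begin{equation}\label{eq:theta}
z^{3k+5}\theta_k'=2(\eta^2+\sin^2\theta_k)(1+O(\eta)).
\end{equation}

Both reactions of a link $e=(i\to j)$ have net rate $J_e+O(\eta^3)$, and the $k$-th feed has net rate $I_k+O(\eta^5)$, where
\[
J_e=g_e\,\frac{u_i-u_j^2}{u_i+u_j^2},\qquad I_k=\frac{\eta z}{u_k}-\eta\ge-\eta .
\]
Thus
\begin{equation}\label{eq:register}
x_k'=I_k-\sum_{e=(k\to j)}J_e+2\sum_{e=(i\to k)}J_e+O(\eta^3).
\end{equation}
If $u_k=1$, every link contributes a nonpositive term and $I_k\le-\eta/2$, so $u_k'<0$. If $u_k=\eta z/N$, then $I_k=N-\eta$, while the links contribute at most $8L$ in absolute value. In that case $(\log(u_k/z))'\ge z^{-3}-O(1/z)>0$. So the bounds on $u_k$ remain strict. We record that
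\begin{equation}\label{eq:slow}
(\log u_k)'=O(1/x_k)=O(\eta^{-1}z^{-3k-4}).
\end{equation}

Finally, $\eta^{2L}\le g_e\eta^5$, so $x_e'=g_e(\nu_e-2+O(\eta^5))$. By \eqref{eq:slow},
\[
(\log\nu_e)'=-x_e'/x_e+O(z^{-3L-5}).
\]
If $|\nu_e-2|=\eta^3$, then $x_e'/x_e$ has the sign of $\nu_e-2$, and its size is at least $\frac14g_e\eta^3z^{-4L-6}\ge z^{-3L-6}$. So the bound on $\nu_e$ remains strict as well.

\medskip
\noindent\textbf{Step 2.} \emph{The clocks perform a binary search.}

A \emph{window} is an interval $[\tau_0,\tau_0+\zeta^2]\subset[0,T']$ with $\zeta=z(\tau_0)$. On it $z=\zeta(1+O(\zeta))$. Fix a window, and let $\langle\cdot\rangle$ denote the time average over it.

Define the bit $b_k$ to be $1$ if $\cos\theta_k>0$ and $0$ otherwise. A \emph{run} of $b_k$ is an interval between two consecutive switches of $b_k$. Since $\int_0^\pi(\eta^2+\sin^2\theta)^{-1}d\theta=\pi/(\eta\sqrt{1+\eta^2})$, equation \eqref{eq:theta} shows that, throughout the window, $b_k$ switches at intervals of length
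\[
(1+O(\eta))\,T_k,\qquad T_k=\frac{\pi\zeta^{3k+5}}{2\eta}.
\]
It also shows that $\langle\sin^2\theta_k\rangle\le\zeta^{3k+5}\langle\theta_k'\rangle=O(\eta)$. Both $|g_k^1-b_k|$ and $|g_k^0-(1-b_k)|$ are at most $\eta+\sin^2\theta_k$. Let $\chi_e\in\{0,1\}$ be the value of $g_e$ when each $g_k^1$ is replaced by $b_k$ and each $g_k^0$ by $1-b_k$. Then
\begin{equation}\label{eq:gate}
\av{|g_e-\chi_e|}=O(\eta).
\end{equation}

At each time we give the sink and the registers positions in $\{0,\ldots,2^L\}$. Put $\pi_*=0$, $\pi_0=2^L$ and $U_0=[0,2^L]$. For $k\ge1$, let $\pi_k$ be the midpoint of $U_{k-1}$, and let $U_k$ be the upper half of $U_{k-1}$ if $b_k=1$ and the lower half if $b_k=0$. Then $\pi_k$ depends only on $b_1,\ldots,b_{k-1}$. The upper end of $U_k$ is $\pi_i$, where $i\le k$ is the last index with $b_i=0$, or $i=0$ if there is none. The lower end is $\pi_j$, where $j\le k$ is the last index with $b_j=1$, or $j=*$ if there is none.

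By the definition of the gates, exactly one link $e=(i\to j)$ has $\chi_e=1$. This \emph{open link} joins the upper end of $U_L$ to its lower end. In particular it satisfies
\begin{equation}\label{eq:adjacent}
\pi_i=\pi_j+1 .
\end{equation}

\medskip
\noindent\textbf{Step 3.} \emph{The links dissipate free energy.}

Put $\sigma_k=-\kappa^{-1}\log u_k$ and $\sigma_*=1$. Since $1\ge u_k\ge z^2\ge\eta^{N/2}$, we have $0\le\sigma_k\le N/2$. If $U_k=[\pi_j,\pi_i]$ with $i,j$ as above, let
\[
\Delta_k=2^{-\pi_j}\sigma_j-2^{-\pi_i}\sigma_i .
\]
Then $\Delta_k=O(1)$ and $\Delta_0=1-\sigma_0/N\ge\frac12$. We claim that
\begin{equation}\label{eq:third}
\av{|\Delta_k|}\ge\tfrac13\av{|\Delta_{k-1}|}-O(\eta),\qquad1\le k\le L .
\end{equation}

To see this, group the runs of $b_k$ in the window into consecutive pairs. Call a pair \emph{good} if none of $b_1,\ldots,b_{k-1}$ switches during it. The good pairs cover the window up to a fraction $O(T_k/\zeta^2+\sum_{i<k}T_k/T_i)=O(\eta)$. During a good pair the positions $\pi_0,\ldots,\pi_k$ are constant, and by \eqref{eq:slow} the numbers $\sigma_0,\ldots,\sigma_k$ vary by $O(\zeta/\eta^2)=O(\eta)$. The interval $U_k$ is one half of $U_{k-1}$ during the first run and the other half during the second. So, up to errors $O(\eta)$, the function $\Delta_k$ takes constant values $\Delta'$ and $\Delta''$ on the two runs, and $\Delta_{k-1}$ equals $\Delta'+\Delta''$ on both. Each run fills at least a third of the pair, and $|\Delta'|+|\Delta''|\ge|\Delta'+\Delta''|$. This proves \eqref{eq:third}.

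For $e=(i\to j)$ put $f_e=2\sigma_j-\sigma_i$, so that $J_e=g_e\tanh(\kappa f_e/2)$. By \eqref{eq:adjacent}, the open link has $|f_e|=2^{\pi_i}|\Delta_L|\ge|\Delta_L|$. Using \eqref{eq:gate}, \eqref{eq:third} and the inequality $s\tanh s\ge|s|-1$, we obtain
\begin{equation}\label{eq:diss}
\Big\langle\sum_eJ_ef_e\Big\rangle\ge\av{|\Delta_L|}-\frac2\kappa-O(\eta)\ge\frac{3^{-L}}2-2\cdot4^{-L}-O(\eta)\ge3^{-L-1}.
\end{equation}

\medskip
\noindent\textbf{Step 4.} \emph{Dissipation forces a flow into the sink, and this flow consumes $Z$.}

Let $J_*=2J_{(L\to*)}$. The function $\mathcal H=\kappa^{-1}\sum_kx_k(1-\log u_k)$ is $O(\zeta^3)$ on the window, so $\langle\mathcal H'\rangle=O(\zeta)$. By \eqref{eq:register},
\[
\mathcal H'=\sum_k\sigma_kx_k'+O(\zeta^2)=\sum_k\sigma_kI_k+\sum_eJ_ef_e-J_*+O(\eta).
\]
Since $\sigma_k\ge0$ and $I_k\ge-\eta$, inequality \eqref{eq:diss} gives
\begin{equation}\label{eq:sink}
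\langle J_*\rangle\ge3^{-L-1}-O(\eta).
\end{equation}

Next consider $\mathcal W=\sum_k2^{\pi_k}x_k$, which is also $O(\zeta^3)$. Between switches,
\[
\mathcal W'=\sum_k2^{\pi_k}I_k+\sum_{e=(i\to j)}\big(2^{\pi_j+1}-2^{\pi_i}\big)J_e-J_*+O(\eta).
\]
The term of the open link vanishes by \eqref{eq:adjacent}. The terms of the other links have average $O(\eta)$ by \eqref{eq:gate}, because $|J_e|\le g_e$. A switch of $b_i$ moves only the registers with $k>i$, so it changes $\mathcal W$ by $O(\zeta^{3i+6})$. There are $O(\zeta^2/T_i)$ such switches in the window, so all the jumps together amount to $O(\zeta^3)$. Hence
\[
\Big\langle\sum_k2^{\pi_k}I_k\Big\rangle=\langle J_*\rangle+O(\eta).
\]
Now $I_k+\eta\ge0$ and $2^{\pi_k}\le N$. With \eqref{eq:sink} we conclude that
\[
\Big\langle\sum_kI_k\Big\rangle\ge\frac{3^{-L-1}}N-O(\eta)\ge\frac2{N^2}.
\]

Since $\bar z'=-\sum_kI_k+O(\eta)$, we have $\langle\bar z'\rangle\le-N^{-2}$ on every window. Any interval $[0,\tau]\subset[0,T']$ is a union of finitely many consecutive windows and a remainder of length at most $4\eta^{32}$. Therefore
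\[
0<z(\tau)\le\bar z(\tau)\le\bar z(0)-N^{-2}\tau+O(\eta^{32}),\qquad\bar z(0)=\eta^{16}(1+O(\eta)).
\]
So the first inequality in \eqref{eq:region} also remains strict. Thus $T'=T$, and $T\le2N^2\eta^{16}$.
\end{proof}

\section{From the pump to a bimolecular network}\label{sec:network}

In this section, we prove Theorem \ref{thm:lower}. Three things are missing: the parameter $\eta$ must be produced by the network, the state $x^\circ$ must be reached from a constant state, and the formal reactions must be replaced by bimolecular ones. For the last purpose we use fast intermediate complexes. This device is classical, see for instance \cite{Wil00}, but we need estimates that remain valid while the concentrations become very small.

\subsection{The network}

We add a timer $Q$ and a fuel $P$, with concentrations $q$ and $p$. The pump species together with $Q$ and $P$ are the \emph{basic} species. Put
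\[
A=2^L,\qquad M_0=9^L,\qquad M=2^{16L}\ge M_0^5 .
\]
By \eqref{eq:start}, each pump species, including $Z$, has $x_S^\circ=\frac12(\eta^{j}+\eta^{j'})$ with integers $16\le j,j'\le100L$ depending on $S$. With $\omega=\eta^{-A-9}q$, we add the following formal reactions.
\begin{enumerate}
\item[(S1)] For each pump species, $(\omega x_S,\ \omega\eta^{j})$ and $(\omega x_S,\ \omega\eta^{j'})$. Together they contribute $2\omega(x_S^\circ-x_S)$ to $x_S'$.
\item[(S2)] The timer reaction $(\eta^{-A}q,\ \eta^A)$, which gives $q'=\eta^{-A}(\eta^{2A}-q)$.
\end{enumerate}
Thus (S1) sets the pump to its starting state and is then almost switched off by the timer.

Multiply all the rates in (P1)--(P3), (S1) and (S2) by
\[
\Theta=\eta^{2A}z^{10L^2}\prod_{S\ne Z,P}x_S^2,
\]
and substitute $\eta=p^{4^L}$. We call the results \emph{rate monomials}. In the original rates, the exponent of $z$ lies in $[-5L^2,5L^2]$ and that of $\eta$ lies in $[-A-9,A]$. At most one other variable has a negative exponent, and this exponent is $-1$. Hence every rate monomial contains every basic variable with a positive exponent, and is divisible by $z^2$. Let $\mu_*$ be the product of all the rate monomials.

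\begin{lemma}\label{lem:list}
There is a list of at most $CL$ monomials, with repetitions allowed, such that:
\begin{enumerate}[(i)]
\item it begins with the basic variables, and every later entry is the product of two earlier entries;
\item it contains the ladder $p^2,p^4,p^8,\ldots,p^M$, a separate entry for each rate monomial, and $\mu_*$;
\item every entry of degree at least two is a power of $p$ or is divisible by $z^2$;
\item the degrees of the entries outside the ladder add up to at most $M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ladder contains $\eta,\eta^2,\eta^4,\ldots,\eta^{2A}$. Using at most $CL$ further multiplications, we form
\begin{itemize}
\item $\eta^{A-9}$, and $\eta^j$ for $j\le100L$;
\item $z^j$ and $z^{jL}$ for $j\le15L$;
\item $z^2$ times each initial segment and each final segment of the product $\prod_{S\ne Z,P}x_S^2$;
\item $z^2$ times each final segment of $\prod_kx_{G_k^0}$ and of $\prod_kx_{G_k^1}$.
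\end{itemize}
Each rate monomial is the product of $z^2$ and at most $C$ of the entries obtained so far. Then $\mu_*$ takes at most $CL$ more multiplications. Every product that is not a power of $p$ is started from a factor divisible by $z^2$, which gives (iii). Each entry outside the ladder has degree at most $CL8^L$, which gives (iv).
\end{proof}

The network $\mathcal N_L$ has one species $C_\mu$, with concentration $c_\mu$, for each entry $\mu$ of the list. We write $c_S$ when $\mu$ is the variable of the basic species $S$, and $C_*,c_*$ when $\mu=\mu_*$. All rate constants equal one, and the reactions are
\begin{align}
C_{\mu'}+C_{\mu''}&\rightleftharpoons C_\mu&&\text{for each entry }\mu=\mu'\mu''\text{ as in (i)},\label{eq:fast}\\
C_{\Theta F^+}+C_*&\rightleftharpoons C_{\Theta F^-}+C_*&&\text{for each formal reaction }(F^+,F^-).\label{eq:cat}
\end{align}
The network is bimolecular and has at most $CL$ species and reactions.

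\begin{lemma}\label{lem:unique}
The reaction vectors of $\mathcal N_L$ span the whole space. Hence $\one$ is the only positive equilibrium, and every positive solution converges to it.
\end{lemma}

\begin{proof}
Let $(a_\mu)$ be orthogonal to all the reaction vectors. By \eqref{eq:fast}, $a_\mu=\sum_Sa_S\deg_S\mu$. The reactions (S1) give $a_S=4^Lja_P=4^Lj'a_P$. For an intermediate $E_e$ we have $j\ne j'$, so $a_P=0$. Then (S1) and (S2) give $a=0$. The rest follows from Proposition \ref{pro:HJ} and Theorem \ref{thm:upper}.
\end{proof}

\subsection{Elimination of the fast reactions}

Let $\delta\le M^{-10}$, and start $\mathcal N_L$ from $\delta\one$. From now on $x_S$ denotes the \emph{total} of the basic species $S$,
\[
x_S=\sum_\mu(\deg_S\mu)\,c_\mu ,\qquad z=x_Z,\quad q=x_Q .
\]
The reactions \eqref{eq:fast} conserve the totals, so
\begin{equation}\label{eq:totals}
\dot x_S=c_*\sum_{(F^+,F^-)}\big(c_{\Theta F^+}-c_{\Theta F^-}\big)\deg_S(F^-/F^+).
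\end{equation}
We have $c_*\le z$, and $c_\mu\le x_S$ for every rate monomial $\mu$ and every $S$. Therefore, for all $t\geq 0$,
\begin{equation}\label{eq:speed}
|\dot x_S|\le M_0\,z\,x_S .
\end{equation}
Put $\bar\delta=6M\delta\le\sqrt\delta$, and let $t_*$ be the first time at which some total equals $\bar\delta$. It is finite by Lemma \ref{lem:unique}. Let $t_0=8MM_0\log(1/\delta)$.

\begin{lemma}\label{lem:fast}
We have $t_0<t_*$. At time $t_0$,
\[
\delta/2\le x_S\le2M_0\delta\quad(S\ne P),\qquad M\delta\le c_P\le x_P\le4M\delta .
\]
For $t,t'\in[t_0,t_*]$ the following hold.
\begin{enumerate}[(a)]
\item For each rate monomial, $c_{\Theta F}=(1\pm Mz)\,\Theta F$. Here the right side is evaluated at the totals $x_S$, $S\ne P$, and at $\eta=\eta(t):=c_P(t)^{4^L}$.
\item $|c_P(t)-c_P(t')|\le|x_P(t)-x_P(t')|+z(t)+z(t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially $\delta\le x_S\le M_0\delta$ for $S\ne P$, and $(2M-1)\delta\le x_P\le3M\delta$. We have $M_0\bar\delta t_0\le M^3\sqrt\delta\le M^{-2}$. So by \eqref{eq:speed} the totals change by less than ten percent up to time $\min(t_0,t_*)$. This gives $t_0<t_*$ and the bounds on the totals.

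Write $\mu(c)$ and $\mu(x)$ for the values of a monomial at $(c_S)$ and at $(x_S)$. For each entry $\mu=\mu'\mu''$ put $\psi_\mu=c_{\mu'}c_{\mu''}-c_\mu$, and define
\[
D_1=\sum_\mu|\psi_\mu|,\qquad D=\sum_\mu(\deg\mu-1)|\psi_\mu| .
\]
Then $D_1\le D\le MD_1$. Up to time $t_*$ all concentrations are at most $\bar\delta$, and induction along the list gives
\begin{equation}\label{eq:defect}
|c_\mu-\mu(c)|\le2D_1 .
\end{equation}

Let $m_{\nu\mu}\in\{0,1,2\}$ be the number of times that the entry $\mu$ occurs among the two factors of the entry $\nu$. Each species is changed by at most one of the reactions \eqref{eq:cat}. With $\psi_\mu=0$ for basic variables, we get
\[
\dot c_\mu=\psi_\mu-\sum_\nu m_{\nu\mu}\psi_\nu\pm\bar\delta c_* .
\]
For $\deg\mu\ge2$ it follows that
\[
\dot\psi_\mu=-\psi_\mu+\sum_\nu m_{\nu\mu}\psi_\nu\pm4\bar\delta(D_1+c_*).
\]
Now $\sum_\mu m_{\nu\mu}(\deg\mu-1)=\deg\nu-2$ and $\sum_\mu\deg\mu\le3M$. Also $c_*\le\mu_*(x)+2D_1$ by \eqref{eq:defect}. Hence, almost everywhere,
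\[
\dot D\le-D_1+12M\bar\delta\,(D_1+c_*)\le-\frac D{2M}+\frac{\mu_*(x)}{8M}.
\]
By \eqref{eq:speed}, the logarithmic derivative of $\mu_*(x)$ is at most $M_0^2\bar\delta\le1/(4M)$ in absolute value. Initially $D/\mu_*(x)\le\delta^{-M_0}$. Gronwall's inequality gives
\[
\frac D{\mu_*(x)}\le\frac12+\delta^{-M_0}e^{-t/(4M)}\le1\qquad(t_0\le t\le t_*).
\]
So on this interval $|c_\mu-\mu(c)|\le2\mu_*(x)$ for every entry $\mu$.

Note that $\mu_*(x)\le z^2\mu(x)$ for every rate monomial $\mu$, and so $\mu_*(x)\le z^2x_S$ for every $S$. Using Lemma \ref{lem:list}(iii) and (iv), we obtain
\[
0\le x_S-c_S\le3M_0zx_S\quad(S\ne P),\qquad0\le x_P-c_P\le9M\bar\delta x_P .
\]
The second estimate gives $c_P(t_0)\ge M\delta$ and $(x_P/c_P)^{M_0}\le2$. For a rate monomial $\mu=\Theta F$, it follows that $\mu(c)=(1\pm3M_0^2z)\Theta F$ and $2\mu_*(x)\le4z^2\Theta F$. This proves (a).

For (b), let $\varphi(s)=\sum(\deg\mu)s^{\deg\mu}$, where the sum runs over the entries that are powers of $p$. Then $\varphi'\ge1$ on $[0,\infty)$. The other entries that contain $p$ are divisible by $z^2$, so $|x_P-\varphi(c_P)|\le9Mz^2\le z$. This proves (b).
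\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take $L=\lfloor n/C_0\rfloor$, where the absolute constant $C_0\ge160$ is so large that $\mathcal N_L$ has at most $n$ species and reactions. Then $\delta\le2^{-n}$ implies $\delta\le M^{-10}$, and $N\ge2^{2^{cn}}$ with $c=1/(2C_0)$.

On $[t_0,t_*]$ we introduce the time $\tau$ by $d\tau=c_*\Theta\,dt$ and $\tau(t_0)=0$. By \eqref{eq:totals} and Lemma \ref{lem:fast}(a), the totals $x_S$, $S\ne P$, follow the formal reactions (P1)--(P3), (S1), (S2), with $\eta=\eta(t)$ and with each rate multiplied by $1\pm Mz$. Let $\mathcal I(\tau',\tau)$ be the largest integral of one of these perturbed rates over $[\tau',\tau]$. By Lemma \ref{lem:list}(iv) and Lemma \ref{lem:fast}(b),
\begin{equation}\label{eq:drift}
|x_P(\tau)-x_P(\tau')|,\ |c_P(\tau)-c_P(\tau')|\le M_0\,\mathcal I(\tau',\tau)+z(\tau)+z(\tau').
\end{equation}

\medskip
\noindent\textbf{Step 1.} \emph{Rough bounds during the start-up.}

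Fix $\eta=\eta(t_0)$. Then $\eta\le\bar\delta^{4^L}\le\delta^{4^L/2}$, so $\kappa\ge4^L$. Let $\tau_2=\eta^{A-1}$. We consider $\tau\le\min(\tau_2,\tau(t_*))$ for as long as
\begin{equation}\label{eq:prov}
|c_P-c_P(t_0)|\le M_0^3\delta,\qquad x_S\ge x_S^\circ/4\quad\text{for all pump species}.
\end{equation}
The relative change of $c_P$ is then at most $M_0^{-2}$. So we may use the fixed value of $\eta$ in all rates, with error factors within one percent of $1$. The pump rates are at most $\eta^{-CL^2}$. Hence their integrals, and the integral of the absolute value of their contribution to any $x_S'$, are at most $\eta^{A/2}$. With error factors $\gamma_i$, the equations are
\begin{equation}\label{eq:prep}
q'=\eta^{-A}(\gamma_1\eta^{2A}-\gamma_2q),\qquad x_S'=2\omega(\gamma_3x_S^\circ-\gamma_4x_S)+\text{pump terms}.
\end{equation}
For $\tau'\le\tau$, variation of constants gives
\begin{equation}\label{eq:voc}
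x_S(\tau)=\vartheta\,x_S(\tau')+(1-\vartheta)\,\gamma\,x_S^\circ\pm\eta^{A/2},\qquad0\le\vartheta\le\exp\Big(-\int_{\tau'}^\tau\omega\Big),
\end{equation}
where $\gamma$ is a weighted mean of $\gamma_3/\gamma_4$. In particular $x_S^\circ/2\le x_S\le3M_0\delta$. Similarly $q\le2M_0\delta$.

Suppose that $q(\tau')\ge\eta^8$. Integrating the first equation in \eqref{eq:prep} shows that the two timer rates have integrals at most $\frac32q(\tau')$, and that $\int_{\tau'}^\tau\omega\le2\eta^{-9}q(\tau')$. The backward rates in (S1) therefore have integrals at most $3\eta^7q(\tau')$. By the second equation, the forward rates in (S1) have integrals at most $x_S(\tau')+q(\tau')$. Thus
\begin{equation}\label{eq:I}
\mathcal I(\tau',\tau)\le2q(\tau')+\max_Sx_S(\tau'),
\end{equation}
where the maximum is over the pump species.

Taking $\tau'=0$ in \eqref{eq:I} and \eqref{eq:drift}, we see that $x_P$ and $c_P$ move by at most $7M_0^2\delta$. So the inequalities \eqref{eq:prov} remain strict, and all totals stay below $5M\delta<\bar\delta$. Consequently $\tau_2<\tau(t_*)$, and the estimates above hold on $[0,\tau_2]$.

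\medskip
\noindent\textbf{Step 2.} \emph{The starting state is reached.}

By \eqref{eq:prep}, $q$ falls from at least $\delta/2$ to $q(\tau_2)\le2\eta^{2A}$. Let $\tau_1$ be the first time at which $q=\eta^8$. Since $-q'\le2\eta^9\omega$, the integral of $\omega$ is at least $1/(4\eta)$ on each of $[0,\tau_1]$ and $[\tau_1,\tau_2]$. So $\vartheta\le\eta^A$ in \eqref{eq:voc} for both intervals.

The first interval gives $x_S\le2x_S^\circ\le2\eta^{16}$ on $[\tau_1,\tau_2]$. By \eqref{eq:I} and \eqref{eq:drift}, $x_P$ and $c_P$ then vary by $O(\eta^8)$ on $[\tau_1,\tau_2]$. Since $c_P\ge\eta$, the relative variation of $c_P$ is $O(\eta^7)$.

We now replace the fixed number $\eta$ by the value of $\eta(t)$ at $\tau_1$, also in the definition of $x^\circ$, and keep $\tau_1,\tau_2$ as they are. This changes the powers of $\eta$ used above by less than one percent, and still $\eta\le\delta^{4^L/2}$. With the new value, the error factors on $[\tau_1,\tau_2]$ are $1+O(\eta^7)$. Applying \eqref{eq:voc} to this interval, we find
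\[
x_S(\tau_2)=x_S^\circ\big(1+O(\eta^7)\big),\qquad q(\tau_2)\le3\eta^{2A}.
\]

\medskip
\noindent\textbf{Step 3.} \emph{The pump runs.}

Let $[\tau_2,\tau_3]$ be the largest interval on which
\begin{equation}\label{eq:prov2}
\tau\le\tau(t_*),\qquad|c_P-c_P(\tau_1)|\le\eta^7,\qquad z\le3\eta^{16},\qquad z\ge\eta^{N/4}.
\end{equation}
On it the error factors are $1+O(\eta^6)$, and the bound $q\le3\eta^{2A}$ persists. So the rates in (S1) and (S2) are at most $\eta^{A-10}$, and the totals of the pump species form an approximate solution of the pump.

By Proposition \ref{pro:pump}, these totals are at most $2\eta^{16}$, and $\mathcal I(\tau_2,\tau_3)=O(\eta^{16})$. By \eqref{eq:drift}, $x_P$ and $c_P$ stay within $O(\eta^8)$ of their values at $\tau_1$. In particular no total reaches $\bar\delta$. Thus the first three inequalities in \eqref{eq:prov2} are strict at $\tau_3$, and the last one must be an equality. We have found a time $t_1<t_*$ with
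\[
c_Z(t_1)\le z(t_1)=\eta^{N/4}\le\delta^{2N}.
\]
This proves the second estimate of the theorem.

By \eqref{eq:speed}, $\frac d{dt}(1/z)\le M_0$. Therefore
\[
t_*>t_1\ge\frac{\delta^{-2N}-\delta^{-1}}{M_0}\ge\delta^{-N}.
\]
Up to time $t_*$ every concentration is at most $\bar\delta\le\sqrt\delta$, which is the first estimate. The remaining assertions are Lemma \ref{lem:unique}. \qed

\section{Conclusion and Outlook}\label{sec:outlook}

We have determined, up to the constant in the top exponent, the worst-case time to equilibrium of bimolecular reaction games with $n$ players and data in $[1/K,K]$, for large $n$ and $K\ge2^n$. Gradient play always converges at an explicit exponential rate. Yet it can need a triply exponential time in games whose potential is minimized at rate one by steepest descent. Bounds on the speed of learning in generalized potential games must therefore use the dissipation potential, and in particular its degeneration at the boundary.

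\medskip
Several questions remain. Our lower bound needs $K\ge2^n$, because the start-up consumes exponentially many units of free energy per molecule removed. We do not know the order of $T(n,2)$. Our networks have boundary equilibria and no conservation laws, and we have not determined the worst case among networks that conserve mass or have no boundary equilibria. Finally, the pump shows that a detailed balanced system can run a long program under its own power. It would be interesting to determine the computational complexity of predicting the trajectories of such systems.

\appendix
\section{An explicit rate for all detailed balanced networks}\label{app:upper}

In this appendix, we prove Theorem \ref{thm:upper}. We confine the solution by a finite maximum of affine functions whose active slopes have the correct signs on the reaction vectors. This scheme is that of \cite{OAI26}, see also \cite[Section 3.1]{LNWH26}, and is related to the separating surfaces of \cite{Cra15}. What we add is an explicit choice of slopes and intercepts by nested Farey dissections.

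Put $Q_k=(8m)^{2^{n-k}}$ for $0\le k\le n$. Thus $Q_0=\Gamma$, $Q_n=8m$ and $Q_{k-1}=Q_k^2$. Let $a$ be a rational vector with $1\ge a_1\ge\cdots\ge a_n\ge-1$. Let $D_0=1$, and let $D_k$ be the least common denominator of $a_1,\ldots,a_k$. We call $a$ \emph{admissible} if $D_k\le Q_kD_{k-1}$ for all $k$. In that case the numbers $\varepsilon_k=1/(D_kQ_k)$ satisfy
\[
1/\Gamma=\varepsilon_0\le\varepsilon_1\le\cdots\le\varepsilon_n ,
\]
and we define the \emph{cost} of $a$ by $\phi(a)=\sum_{k=1}^nB^{a_k-\varepsilon_k}$. Permutations of admissible vectors are also called admissible, and have the same cost. There are finitely many admissible vectors, and $0$ is one of them. Let
\[
G(\w)=\max_{a\text{ admissible}}\big(a\cdot\w-\phi(a)\big).
\]
We say that $a$ is \emph{active} at $\w$ if it attains this maximum.

\begin{lemma}\label{lem:farey}
Let $w_i=B^{s_i}$ with $s\in[-1,1]^n$, and let $a$ be active at $\w$. Then $|s-a|_\infty\le1/(4mD_n)$. Moreover, if $v\in\mathbb Z^n$, $|v|_1\le2m$ and $a\cdot v>0$, then $\w^v>K^2$.
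\end{lemma}

\begin{proof}
If $w_i>w_j$ and $a_i<a_j$, exchanging $a_i$ and $a_j$ increases $a\cdot\w$ and preserves the cost. So we may assume that both $a$ and $s$ are nonincreasing. Put $a_0=s_0=1$. We show by induction on $k$ that $|s_k-a_k|\le2\varepsilon_k$.

Let $\mathcal T$ be the set of rationals $t$ such that $D_{k-1}t$ has reduced denominator $q(t)\le Q_k$. Put $\varepsilon(t)=1/(D_{k-1}q(t)Q_k)\ge1/\Gamma$. The set $\mathcal T$ contains $-1$, $a_{k-1}$ and $a_k$, and $\varepsilon(a_k)=\varepsilon_k$. Two consecutive Farey fractions of order $Q_k$, with denominators $q$ and $q'$, differ by $1/(qq')$ and satisfy $q+q'>Q_k$ \cite[Chapter III]{HW}. So neighbours $t<t'$ in $\mathcal T$ satisfy
\begin{equation}\label{eq:farey}
\max\{\varepsilon(t),\varepsilon(t')\}\le t'-t\le\varepsilon(t)+\varepsilon(t').
\end{equation}
For $t\in\mathcal T\cap[-1,a_{k-1}]$, the vector $a^t=(a_1,\ldots,a_{k-1},t,\ldots,t)$ is admissible. The first $k-1$ terms of its cost are those of $\phi(a)$, and the others add up to at most $nB^{t-\varepsilon(t)}$.

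Suppose that $s_k<a_k-2\varepsilon_k$. Then $a_k>-1$, and we let $t$ be the left neighbour of $a_k$ in $\mathcal T$. By \eqref{eq:farey}, $t-\varepsilon(t)\le a_k-\varepsilon_k-1/\Gamma$. Since $a$ is active,
\[
B^{a_k-\varepsilon_k}\big(1-nB^{-1/\Gamma}\big)\le\phi(a)-\phi(a^t)\le(a-a^t)\cdot\w\le2nw_k\le2nB^{a_k-\varepsilon_k-1/\Gamma}.
\]
This gives $B^{1/\Gamma}\le3n$, which is false. Hence $s_k\ge a_k-2\varepsilon_k$.

If $a_k=a_{k-1}$, then $s_k\le s_{k-1}\le a_k+2\varepsilon_k$ by induction. Otherwise let $t\le a_{k-1}$ be the right neighbour of $a_k$. By \eqref{eq:farey} and activity,
\[
B^{s_k}/\Gamma\le(a^t-a)\cdot\w\le\phi(a^t)-\phi(a)\le nB^{t-\varepsilon(t)}\le nB^{a_k+\varepsilon_k}.
\]
Since $n\Gamma\le B^{1/\Gamma}\le B^{\varepsilon_k}$, we get $s_k\le a_k+2\varepsilon_k$. This completes the induction, and $2\varepsilon_k\le2\varepsilon_n=1/(4mD_n)$.

Finally, if $a\cdot v>0$, then $a\cdot v\ge1/D_n$. So $s\cdot v\ge1/(2D_n)\ge1/\Gamma$, and $\w^v\ge B^{1/\Gamma}>K^2$.
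\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first confine the solution and then apply the usual entropy method.

\medskip
\noindent\textbf{Step 1.} Let $a$ be active at a point $\w\in[1/B,B]^n$. Applying Lemma \ref{lem:farey} to $v^r$ and $-v^r$ gives
\[
\big(\kf\w^{\alpha^r}-\kb\w^{\beta^r}\big)\,a\cdot v^r\ge0\qquad\text{for every }r.
\]
So $a\cdot\dot\w\le0$ for all active $a$, and $G(\w(t))$ is nonincreasing while $\w(t)$ is in this box.

Applied to the coordinate vectors and their negatives, the lemma shows that only $0$ can be active at $\w(0)\in[1/K,K]^n$. Since $G\ge-\phi(0)$ everywhere, $0$ remains active while the solution is in the box. By the lemma again, $\w(t)\in[B^{-1/4},B^{1/4}]^n$ during this time. Hence the solution never leaves the box.

\medskip
\noindent\textbf{Step 2.} Put $u=\log(\w/\w_\infty)$, $F_r^+=\kf\w^{\alpha^r}$ and $F_r^-=\kb\w^{\beta^r}$. Detailed balance gives $\log(F_r^+/F_r^-)=u\cdot v^r$. Therefore
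\begin{equation}\label{eq:EED}
-\frac d{dt}\E(\w)=\sum_r(F_r^+-F_r^-)\log\frac{F_r^+}{F_r^-}\ge\sum_r\min(F_r^+,F_r^-)(u\cdot v^r)^2\ge\frac1{KB^m}\sum_r(u\cdot v^r)^2 .
\end{equation}
By LaSalle's principle and Proposition \ref{pro:HJ}, $\w(t)\to\w_\infty$. So $\w_\infty$ also lies in the box.

Let $\Pi$ be the orthogonal projection onto the span of the $v^r$, and choose a basis of this span among the $v^r$. Its Gram matrix has integer entries, so it has determinant at least one, and its trace is at most $4m^2n$. Hence, for every $u\in\R^n$,
\begin{equation}\label{eq:gram}
\sum_r(u\cdot v^r)^2\ge(4m^2n)^{-n}|\Pi u|^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3.} On the box, the eigenvalues of the Hessian of $\E$ lie between $1/B$ and $B$. Thus
\[
|\w-\w_\infty|^2\le2B\,\E(\w),\qquad\E(\w(0))\le nB^3/2 .
\]
By convexity, $\E(\w)\le(\w-\w_\infty)\cdot u\le|\w-\w_\infty|\,|\Pi u|$, and so $\E(\w)\le2B|\Pi u|^2$. Since $2K(4m^2n)^n\le B$, the estimates \eqref{eq:EED} and \eqref{eq:gram} give $\frac d{dt}\E\le-B^{-m-2}\E$. The theorem follows from Gronwall's inequality.
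\end{proof}

\end{document}
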